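# Learning Barrier Model Predictive Control in Polynomial Time at a Fixed Smoothing Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-barrier smoothing was proposed to make Model Predictive Control (MPC) easier to imitate, but the resulting guarantees presuppose a learner that fits the expert. We show that an efficient learner exists. Consider a linear system with polyhedral constraints and a recentered barrier of weight $\eta$. Fix a convex subset of the unit ball that contains the origin, and suppose the optimal barrier cost is at most $\Gamma$ within distance $s$ of it. Under any distribution on this set, kernel regression learns each coordinate of the controller to mean error $\epsilon$ from $\epsilon^{-\mathrm{poly}(\Gamma/(\eta s))}$ samples. Apart from this ratio, the bound does not depend on the dimensions, the horizon, the number of constraints, or their conditioning. For a fixed ratio we also obtain offline closed-loop imitation in polynomial time, provided the expert is locally incrementally stable, stays in the set, and reports its Jacobians. The same task for unsmoothed MPC is at least as hard as factoring Blum integers. Finally, any dimension-free sample bound must grow exponentially in $1/\sqrt\eta$.

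## 1 Introduction

The explicit solution of a constrained linear MPC problem can have exponentially many affine pieces [6]. A common response is to learn a surrogate from demonstrations. Errors of the surrogate can compound in closed loop [4], and smoothness and incremental stability of the expert help to prevent this [3, 5]. Pfrommer et al. [1, 2] therefore proposed imitating *barrier MPC*, in which a recentered logarithmic barrier [10] replaces the constraints, and they bounded the Hessian of this expert.

Their guarantee starts from a supervised learner that is assumed to match the expert's values and Jacobians. A Hessian bound does not supply such a learner, since general functions with bounded Hessians need $\epsilon^{-\Omega(d_x)}$ samples in dimension $d_x$. Empirical risk minimization over neural networks has no general running-time guarantee. Results on the size of networks that represent or approximate MPC [7, 8, 9] do not show how to find those networks from demonstrations. This leaves a basic question: *can the smoothed expert be learned efficiently, and does smoothing make a difference?*

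We answer both parts in terms of one parameter, the smoothing level $\chi=2\Gamma/(\eta s)$. Here $\Gamma$ bounds the optimal barrier cost within distance $s$ of the states of interest, which lie in the unit ball (Assumption 2.2). Our results are as follows.

1. Every coordinate of barrier MPC is uniformly $\epsilon$-close to a function of norm $\epsilon^{-\mathrm{poly}(\chi)}$ in one fixed kernel space (Theorem 4.5). Kernel regression therefore learns it from $\epsilon^{-\mathrm{poly}(\chi)}$ samples, in time linear in $d_x$, without knowing the dynamics, cost, or constraints (Theorem 5.1).
2. For fixed $\chi$, offline demonstrations with Jacobians yield in polynomial time a deterministic policy that tracks the expert for the length of a demonstration (Theorem 5.4). The expert must stay in the given set of states and, as in [1], be locally incrementally stable.
3. Unsmoothed MPC with bounded cost admits no polynomial-time learner unless Blum integers can be factored efficiently (Theorem 6.2). If its constraints are also well conditioned, as coordinatewise bounds are, it can be learned with a dimension-free bound that is exponential in $\mathrm{poly}(1/\epsilon)$ (Corollary 5.2).
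4. Any dimension-free sample bound for barrier MPC is at least $2^{\Omega(1/\sqrt\eta)}$, even with $\Gamma$, $s$ and $\epsilon$ constant (Theorem 6.3).

The polynomial in our exponent is large, and we do not optimize it. These are results about complexity, and they do not give practical sample sizes.

Learning through low-norm polynomial approximation goes back to Shalev-Shwartz, Shamir and Sridharan [11] and has been applied to neural networks [12, 13]. Applied layer by layer to an unrolled solver, that method multiplies degrees at every iteration. We avoid this by following a path of barrier solutions while storing only a sparse, randomly rounded vector of residuals, so that degrees add. Newton steps with coarsely maintained residuals are familiar from interior-point methods [15, 16]. The width-independent bound on coordinatewise products that we use is related to [14].

## 2 Problem Setup and Background

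We write $\|\cdot\|$ for the Euclidean and spectral norms and $\circ$ for the coordinatewise product. For an index set $\mathcal I$, the vector $y_{\mathcal I}$ is $y$ with all coordinates outside $\mathcal I$ set to zero. The set of points within distance $r$ of $\mathcal X$ is $\mathcal X_r$.

The system is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. A plan $u=u_{0:T-1}$ from $x_0=x$ has cost
$$V(x,u)=\sum_{t=1}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_tu_t,\qquad Q_t\succeq0,\quad R_t\succeq I .$$
The condition on $R_t$ fixes the units of cost. We collect the $m$ polyhedral state and input constraints as
$$\phi(x,u):=w+Px-Gu\ge0 .$$
We assume $w>0$, so that the origin is strictly feasible. Unsmoothed MPC minimizes $V$ under these constraints. Its optimal value is $J^0(x)$, and its first input is $\pi_{\rm mpc}(x)$.

### 2.1 Barrier MPC

Let $\psi(t)=-\log(1-t)-t$ for $t<1$, and $\psi(t)=+\infty$ otherwise.

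**Problem 2.1 (Barrier MPC).** Given $\eta>0$, compute
$$J^\eta(x)=\min_u\ V(x,u)+\eta\sum_{i=1}^m\psi\big(1-\phi_i(x,u)/w_i\big).$$
The policy $\pi^\eta(x)$ is the first input of the minimizer.

This objective differs from the recentered objective of [1] by a function of $x$ alone, so it defines the same policy.

**Assumption 2.2.** We have $\eta,s\in(0,1]$ and $\Gamma\ge1$. The set $\mathcal X$ is a compact convex subset of the unit ball, it contains the origin, and $J^\eta\le\Gamma$ on $\mathcal X_s$.

We set $\chi=2\Gamma/(\eta s)\ge2$. Throughout, $\mathrm{poly}(\chi)$ denotes a quantity at most $\chi^C$ for an absolute constant $C$.

The constant $\Gamma$ includes the barrier cost and can grow with the problem, but in two common cases the barrier contributes little. If only inputs are constrained, the zero plan has zero barrier cost, so $J^\eta(x)\le V(x,0)$ whatever the constraints are. For the second case, call the constraints **$\nu$-regular** if
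$$\sum_i\big(1-\phi_i(x,u)/w_i\big)^2\le\nu V(x,u)\qquad\text{for all }x,u .$$
When $Q_t\succeq I$, coordinatewise state and input bounds of size at least $b$ are $(2/b^2)$-regular in every dimension and at every horizon. Since $\psi(t)\le t^2/(1-t)$, any plan with $\phi\ge\theta w$ gives
$$J^\eta(x)\le(1+\eta\nu/\theta)\,V(x,u).\tag{2.1}$$

## 3 Motivating Approximation: Kernel Regression

Let $\mathcal H$ be the real reproducing kernel Hilbert space of
$$\mathsf k(x,x')=(1-x^\top x'/16)^{-1}.$$
Its elements are the series $f(x)=\sum_k\langle\Theta_k,x^{\otimes k}\rangle$ with symmetric tensors $\Theta_k$ and finite norm $\|f\|_{\mathcal H}^2=\sum_k16^k\|\Theta_k\|_F^2$. Each extends holomorphically to complex $z$ with $\|z\|<4$. For $\|z\|\le2$, Cauchy–Schwarz gives $|f(z)|\le2\|f\|_{\mathcal H}$.

The loss $f\mapsto|f(z)-y|$ is therefore convex and $2$-Lipschitz. It has a subgradient $\mathrm{Re}(\theta\,\mathsf k(\cdot,z))$ with $|\theta|\le1$. The standard analysis of projected stochastic subgradient descent gives the following.

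**Fact 3.1 (cf. [19, Chapter 14]).** Let $(z,y)\in\mathbb C^{d_x}\times\mathbb C$ be random, with $\|z\|\le2$ and $\mathbb E|y|<\infty$. Given $\mathcal B>0$ and $N$ independent examples, the averaged iterate $\hat f$ satisfies
$$\mathbb E|\hat f(z)-y|\le\inf_{\|f\|_{\mathcal H}\le\mathcal B}\mathbb E|f(z)-y|+\frac{2\mathcal B}{\sqrt N}.$$
The left-hand expectation includes the training sample. The kernel implementation uses $O(N^2d_x)$ arithmetic operations.

It thus suffices to approximate $\pi^\eta$ by functions of small norm. We build them using a second norm that behaves well under products. For a vector-valued polynomial $Y$, let
$$\|Y\|_{\mathcal A}=\inf\Big\{\sum_k4^k\|\Theta_k\|\ :\ Y(x)=\sum_k\Theta_kx^{\otimes k}\Big\},$$
where each $\Theta_k$ is a matrix acting on $(\mathbb R^{d_x})^{\otimes k}$.

**Lemma 3.2.** For polynomials $Y,Y'$ and a matrix $W$,
$$\|WY\|_{\mathcal A}\le\|W\|\,\|Y\|_{\mathcal A},\qquad\|Y\circ Y'\|_{\mathcal A}\le\|Y\|_{\mathcal A}\|Y'\|_{\mathcal A},\qquad\sup_{\|z\|\le4}\|Y(z)\|\le\|Y\|_{\mathcal A}.$$
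For a scalar polynomial $f$, we also have $\|f\|_{\mathcal H}\le\|f\|_{\mathcal A}$.

*Proof.* The first and third bounds are immediate. For the second, $(\Theta x^{\otimes k})\circ(\Theta'x^{\otimes l})$ is obtained from $(\Theta\otimes\Theta')x^{\otimes(k+l)}$ by keeping the diagonal coordinates, and this operation has norm one. For scalar $f$, each $\Theta_k$ is a single row, so its spectral and Frobenius norms agree. Symmetrization does not increase the Frobenius norm. ∎

## 4 Our Approach to Approximation: Sparse Anchors

Assumption 2.2 holds throughout this section. We first show that, under any distribution, all but a bounded number of barrier terms can be replaced by quadratics. We then approximate the problem that remains.

### 4.1 A Normal Form

Stack the numbers $1-\phi_i/w_i$, indexed by $i\in[m]$, together with the vectors $\sqrt{2/\eta}\,Q_t^{1/2}x_t$ and $\sqrt{2/\eta}\,R_t^{1/2}u_t$. The result is linear in $(x,u)$. As $u$ varies, it ranges over $Lx+\mathcal S$, where $\mathcal S$ is a fixed subspace and $L$ is a matrix with range orthogonal to $\mathcal S$. Let $\Pi$ be the orthogonal projector onto $\mathcal S$.

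For $\mathcal I\subseteq[m]$, define
$$\Psi_{\mathcal I}(y)=\sum_{i\in\mathcal I}\psi(y_i)+\tfrac12\sum_{i\notin\mathcal I}y_i^2,\qquad v^{\mathcal I}(x)=\arg\min_{y\in Lx+\mathcal S}\Psi_{\mathcal I}(y).$$
The second sum includes the cost coordinates. Write $v=v^{[m]}$. Then $J^\eta=\eta\Psi_{[m]}(v)$. The policy $\pi^\eta$ is the image of $v$ under a matrix of norm at most one, because $\eta\le1$ and $R_0\succeq I$.

We use the constants
$$\Lambda=12\chi^3,\qquad\kappa=16\Lambda^3,\qquad\rho=1/(16\kappa^2).$$
Let $\sigma$ agree with $\psi'(t)=t/(1-t)$ on $[-8\Lambda,\,1-1/(2\Lambda)]$, and extend it affinely to a $C^1$ function on $\mathbb R$. Then
$$\sigma(0)=0,\qquad\sigma'(0)=1,\qquad\kappa^{-1}\le\sigma'\le\kappa,\qquad\sigma'\text{ is }\kappa\text{-Lipschitz}.\tag{4.1}$$
The map $\sigma_{\mathcal I}$ applies $\sigma$ to the coordinates in $\mathcal I$ and leaves the others unchanged.

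The next lemma plays the role of the residual bound in [1]. Its constants involve neither $m$ nor the shape of the constraint set.

**Lemma 4.1.** We have $\|L\|\le\Lambda$. For all $\mathcal I\subseteq[m]$, $i\in\mathcal I$, and $x,x'\in\mathcal X_{s/2}$,
$$\|v^{\mathcal I}(x)\|\le\Lambda,\qquad v_i^{\mathcal I}(x)\le1-1/\Lambda,\qquad\|v^{\mathcal I}(x)-v^{\mathcal I}(x')\|\le\kappa^3\|x-x'\|.$$
In particular, $\Pi\sigma_{\mathcal I}(v^{\mathcal I}(x))=0$.

*Proof.* Both $\psi(t)$ and $t^2/2$ are at least $t^2/(2(1+|t|))$. Hence $\|y\|\le2\Psi_{\mathcal I}(y)+1$. On $\mathcal X_s$ we have $\Psi_{[m]}(v)\le\chi/2$, so $\|v\|\le\chi+1$ and
$$\Psi_{\mathcal I}(v^{\mathcal I})\le\Psi_{\mathcal I}(v)\le\chi/2+(\chi+1)^2/2\le2\chi^2 .$$
The minimizers exist and are unique by coercivity and strict convexity, and $\|v^{\mathcal I}\|\le\Lambda$. Since $\|Lx\|\le\|v(x)\|$ for $\|x\|\le s$, we also get $\|L\|\le(\chi+1)/s\le\Lambda$.

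Let $x\in\mathcal X_{s/2}$, $y=v^{\mathcal I}(x)$, and $\theta=s/3$. Then $(1+\theta)x\in\mathcal X_s$. The gradient $\lambda=\nabla\Psi_{\mathcal I}(y)$ is orthogonal to $\mathcal S$. By convexity and $\Psi_{\mathcal I}\geq 0$,
$$2\chi^2\ge\lambda^\top\big(v^{\mathcal I}((1+\theta)x)-y\big)=\theta\lambda^\top y\ge\theta\,\frac{y_i^2}{1-y_i}.$$
As $\theta\ge2/(3\chi)$, either $y_i\le1/2$ or $1-y_i\ge1/(12\chi^3)$. This proves the second bound, and shows that $\lambda=\sigma_{\mathcal I}(y)$.

Finally, let $\Delta=v^{\mathcal I}(x)-v^{\mathcal I}(x')$. The difference of the two gradients is $D\Delta\perp\mathcal S$, where $D$ is diagonal with entries in $[\kappa^{-1},\kappa]$. Thus $\Delta^\top D\Delta=(L(x-x'))^\top D\Delta$, which gives $\|\Delta\|\le\kappa^2\Lambda\|x-x'\|$. ∎

### 4.2 Removing the Number of Constraints

**Lemma 4.2.** For every distribution of $x$ on $\mathcal X_{s/2}$ and every $\epsilon\in(0,1/2]$, there is a set $\mathcal I$ with $|\mathcal I|\le\epsilon^{-\mathrm{poly}(\chi)}$ such that
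$$\mathbb E\big(c^\top v^{\mathcal I}(x)-c^\top v(x)\big)^2\le\epsilon^2\qquad\text{whenever }\|c\|\le1 .$$

*Proof.* For a random vector $Y$, let $[\![Y]\!]=\sup_{\|c\|\le1}(\mathbb E(c^\top Y)^2)^{1/2}$. Applying $\Pi$ does not increase this norm. Suppose a random vector $\alpha$, possibly dependent on $Y$, always satisfies $\|\alpha\|\le a$. Then $|c^\top(\alpha\circ Y)|\le a\|c\circ Y\|$, so
$$[\![\alpha\circ Y]\!]\le a\max_i(\mathbb EY_i^2)^{1/2}\le a[\![Y]\!].\tag{4.2}$$

Take $\mathcal I=\{i\in[m]:\mathbb Ev_i^2>\tau^2\}$, so that $|\mathcal I|\le\Lambda^2/\tau^2$. Starting at $y^0=v(x)$, iterate
$$y^{k+1}=y^k-\kappa^{-1}\Pi\sigma_{\mathcal I}(y^k).$$
By (4.1), this map contracts $Lx+\mathcal S$ by the factor $1-\kappa^{-2}$. Its fixed point is $v^{\mathcal I}(x)$. Therefore
$$\|y^k-v^{\mathcal I}\|\le2\Lambda(1-\kappa^{-2})^k,\qquad\|y^k\|\le3\Lambda .$$

Put $\Delta^k=y^k-v$. Again by (4.1), we can write
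$$\sigma_{\mathcal I}(y^k)-\sigma_{\mathcal I}(v)=\Delta^k+\kappa\,\alpha\circ\Delta^k,\qquad\sigma_{\mathcal I}(v)-\sigma_{[m]}(v)=\kappa\,\beta\circ v_{[m]\setminus\mathcal I},$$
with $|\alpha_i|\le|y_i^k|+|v_i|$ and $|\beta_i|\le|v_i|$. Thus $\|\alpha\|\le4\Lambda$ and $\|\beta\|\le\Lambda$. Using $\Pi\sigma_{[m]}(v)=0$, $\Delta^k\in\mathcal S$, and (4.2), we obtain
$$[\![\Delta^{k+1}]\!]\le(1+4\Lambda)[\![\Delta^k]\!]+\Lambda\tau .$$
Since $\Delta^0=0$, it follows that $[\![\Delta^k]\!]\le(5\Lambda)^k\tau$.

Choose $k=\lceil\kappa^2\log(4\Lambda/\epsilon)\rceil$ and $\tau=\epsilon(5\Lambda)^{-k}/2$. Then $[\![v^{\mathcal I}-v]\!]\le\epsilon$, and $|\mathcal I|$ satisfies the stated bound. ∎

### 4.3 Local Models and How to Combine Them

Fix $\mathcal I$. An **anchor** is a vector $a$ supported on $\mathcal I$ with $\|a\|\le8\Lambda$ and all $a_i\le1-1/(2\Lambda)$. It is **accurate at $x$** if
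$$\|(v^{\mathcal I}(x)-a)_{\mathcal I}\|_4\le\rho .$$
We use the $\ell_4$ norm because a vector of bounded Euclidean norm has sparse $\ell_4$ approximations in every dimension. The next lemma, proved in Appendix A, shows that this weak form of accuracy is enough for Newton's method.

**Lemma 4.3.** For every anchor $a$, there are an affine map $\hat v_a$ and polynomial maps $Y_2,Y_3,\dots$ with the following properties.

(a) $\|\hat v_a\|_{\mathcal A}\le\kappa^3$ and $\|Y_k\|_{\mathcal A}\le(4\kappa^5)^k$.

(b) For $x\in\mathcal X_{s/2}$, we have $\|\hat v_a(x)-v^{\mathcal I}(x)\|\le\frac12\kappa^2\|(v^{\mathcal I}(x)-a)_{\mathcal I}\|_4^2$.

(c) If $z\in\mathbb C^{d_x}$ satisfies $\|(\hat v_a(z)-a)_{\mathcal I}\|_4\le2\rho$, then $\|Y_k(z)\|\le2^{-k}$. If $z$ is also real, then $v^{\mathcal I}(z)=\hat v_a(z)+\sum_{k\ge2}Y_k(z)$.

**Lemma 4.4.** Let $M=|\mathcal I|$, $\|c\|\le1$, and $\epsilon\in(0,1/2]$. There is a polynomial $f$ with
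$$\sup_{\mathcal X_{s/2}}|f-c^\top v^{\mathcal I}|\le\epsilon,\qquad\|f\|_{\mathcal A}\le\big((M+1)/\epsilon\big)^{\mathrm{poly}(\chi)}.$$

*Proof.* We describe a randomized procedure that finds an accurate anchor, and then approximate its expected output by a polynomial. Set
$$h=\frac{\rho^2}{96\Lambda},\qquad\ell=\Big\lceil\frac{3\kappa^3}{\rho}\Big\rceil,\qquad b=\Big\lceil\frac{16\kappa^6}{h^2}\Big\rceil .$$
Let $\mathcal G$ be the set of anchors with coordinates in $h\mathbb Z$. Each has at most $b$ nonzero coordinates, so $|\mathcal G|\le(M+2)^{\mathrm{poly}(\chi)}$.

For $a\in\mathcal G$, put $f_a=c^\top(\hat v_a+\sum_{k=2}^{k_0}Y_k)$, where $k_0=\lceil\log_2(4/\epsilon)\rceil$. By Lemma 4.3(a), $\|f_a\|_{\mathcal A}\le\mathcal B_0$ for some $\mathcal B_0=\epsilon^{-\mathrm{poly}(\chi)}$, which we take to be at least $\Lambda$. If $a$ is accurate at $x$, parts (b) and (c) give
$$\|\hat v_a(x)-v^{\mathcal I}(x)\|\le\rho/32,\qquad|f_a(x)-c^\top v^{\mathcal I}(x)|\le\epsilon/4.\tag{4.3}$$

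*Step 1: randomized rounding.* Given $t\in[-\kappa^3,\kappa^3]$, average $n$ independent $\pm\kappa^3$-valued variables of mean $t$. Round the average to the nearest multiple of $h$, breaking ties by a fixed rule. Let $\omega_g(t)$ be the probability that the result is $g$.

Say that rounding *succeeds* if the average is within $h/4$ of $t$. By Hoeffding's inequality, it fails with probability at most $\xi$ when
$$n=\lceil32\kappa^6h^{-2}\log(2/\xi)\rceil .$$
On success, the result is $0$ if $|t|<h/4$, and in every case
$$|g-t|\le\min\{h,3|t|\}.\tag{4.4}$$

*Step 2: following the ray to $x$.* Fix $x\in\mathcal X_{s/2}$ and let $x^{(j)}=(j/\ell)x$. These points lie in $\mathcal X_{s/2}$ by convexity. Start with $a^0=0$, which is accurate at $x^{(0)}=0$.

Given $a^j\in\mathcal G$, compute $y=\hat v_{a^j}(x^{(j)})$, whose norm is at most $\kappa^3$. Round its coordinates in $\mathcal I$ independently and set the others to zero. Call the result $a^{j+1}$. If $a^{j+1}\notin\mathcal G$, stop and output $0$. Otherwise continue, and finally output $f_{a^\ell}(x)$.

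Suppose $a^j$ is accurate at $x^{(j)}$ and all roundings in this step succeed. Then $\|y\|\le2\Lambda$, and (4.4) gives
$$\|a^{j+1}\|\le8\Lambda,\qquad\|a^{j+1}-y_{\mathcal I}\|_4\le(9h^2\|y\|^2)^{1/4}\le\rho/4 .$$
By Lemma 4.1, $v^{\mathcal I}$ moves by at most $\rho/2$ between $x^{(j)}$ and $x^{(j+1)}$. Together with (4.3), this gives
$$\|(v^{\mathcal I}(x^{(j+1)})-a^{j+1})_{\mathcal I}\|_4\le\rho/2+\rho/32+\rho/4\le\rho .$$
In particular, every coordinate of $a^{j+1}$ is at most $1-1/(2\Lambda)$. So $a^{j+1}$ belongs to $\mathcal G$ and is accurate at $x^{(j+1)}$.

There are at most $\ell M$ roundings. The expected output $F(x)$ therefore satisfies
$$|F(x)-c^\top v^{\mathcal I}(x)|\le\epsilon/4+2\mathcal B_0\ell M\xi.\tag{4.5}$$

*Step 3: approximating the transition probabilities.* We have
$$F(x)=\sum_{a^1,\dots,a^\ell\in\mathcal G}f_{a^\ell}(x)\prod_{j=0}^{\ell-1}p_{a^j,a^{j+1}}(x^{(j)}),\tag{4.6}$$
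where, writing $y=\hat v_a(x)$ and $q_i=1-\omega_0(y_i)$,
$$p_{a,a'}(x)=\prod_{i\in\mathrm{supp}\,a'}\omega_{a'_i}(y_i)\prod_{i\in\mathcal I\setminus\mathrm{supp}\,a'}(1-q_i).$$
Each of $\omega_g(y_i)$ and $q_i$ is the probability of an event determined by $n$ coin flips. It is a sum of at most $2^n$ products of the factors $(1\pm y_i/\kappa^3)/2$. These factors have $\mathcal A$-norm at most one, so the probability has $\mathcal A$-norm at most $2^n$.

The second product in $p_{a,a'}$ has too many factors to bound directly. Replace it by the truncated expansion $\sum_{|S|\le b}(-1)^{|S|}\prod_{i\in S}q_i$, over $S\subseteq\mathcal I\setminus\mathrm{supp}\,a'$. Call the resulting polynomial $\tilde p_{a,a'}$. Then
$$\|\tilde p_{a,a'}\|_{\mathcal A}\le\big((M+1)4^n\big)^b .$$

For every anchor, accurate or not, $\|y\|\le\kappa^3$. Thus at most $b$ coordinates have $|y_i|\ge h/4$, and all other coordinates have $q_i\le\xi$. If $M\xi\le1$, the Bonferroni inequalities give
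$$|\tilde p_{a,a'}-p_{a,a'}|\le\sum_{|S|=b+1}\prod_{i\in S}q_i\le2^b\big((1+\xi)^M-1\big)\le2^{b+1}M\xi.\tag{4.7}$$

*Step 4: choosing $\xi$.* Let $f$ be (4.6) with every $p$ replaced by $\tilde p$, and take
$$\xi=\frac{\epsilon}{2^{b+4}\,\ell\,(M+1)\,|\mathcal G|^\ell\,\mathcal B_0}.$$
Since $0\le p\le1$, (4.7) changes each product in (4.6) by at most $2^{b+2}\ell M\xi$. Hence $|f-F|\le\epsilon/4$, and (4.5) gives the error bound.

Substituting $x^{(j)}$ for $x$ does not increase an $\mathcal A$-norm, so
$$\|f\|_{\mathcal A}\le|\mathcal G|^\ell\,\mathcal B_0\big((M+1)4^n\big)^{b\ell}.$$
The norm bound follows because $b,\ell\le\mathrm{poly}(\chi)$ and $n\le\mathrm{poly}(\chi)\log((M+1)/\epsilon)$. ∎

Combining the two reductions gives our main structural result.

**Theorem 4.5.** Under Assumption 2.2, let $g$ be a coordinate of $\pi^\eta$ and let $\epsilon\in(0,1/2]$. There is $f\in\mathcal H$ with
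$$\sup_{\mathcal X_{s/2}}|f-g|\le\epsilon,\qquad\|f\|_{\mathcal H}\le\epsilon^{-\mathrm{poly}(\chi)} .$$

*Proof.* Write $g=c^\top v$ with $\|c\|\le1$. Given a finitely supported distribution $\mathcal D$ on $\mathcal X_{s/2}$, apply Lemmas 4.2 and 4.4, each with accuracy $\epsilon/2$. This gives $f$ with $\mathbb E_{\mathcal D}|f-g|\le\epsilon$ and $\|f\|_{\mathcal H}\le\mathcal B=\epsilon^{-\mathrm{poly}(\chi)}$. The bound $\mathcal B$ does not depend on $\mathcal D$.

The ball of radius $\mathcal B$ in $\mathcal H$ is convex and weakly compact. The error $\mathbb E_{\mathcal D}|f-g|$ is affine in $\mathcal D$, and it is convex and weakly lower semicontinuous in $f$. By the minimax theorem [20], one $f$ in this ball works for every $\mathcal D$. Taking point masses proves the claim. ∎

## 5 Guarantees for Imitation Learning

### 5.1 Learning the Policy

**Theorem 5.1.** Under Assumption 2.2, let $g$ be a coordinate of $\pi^\eta$ and let $\epsilon\in(0,1/2]$. Let $(x,y)$ have any distribution on $\mathcal X\times\mathbb R$ with $\mathbb E|y|<\infty$. Given only $\chi$, $\epsilon$, and $N=\epsilon^{-\mathrm{poly}(\chi)}$ independent examples, kernel regression uses $O(N^2d_x)$ arithmetic operations and returns $\hat f$ with
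$$\mathbb E|\hat f(x)-y|\le\mathbb E|g(x)-y|+\epsilon .$$
In particular, exact labels give $\mathbb E|\hat f(x)-g(x)|\le\epsilon$.

*Proof.* Let $\mathcal B$ be the norm bound of Theorem 4.5 at accuracy $\epsilon/2$. Apply Fact 3.1 with $N\ge(4\mathcal B/\epsilon)^2$. ∎

Because the labels may be inexact, the barrier can also serve as a tool for analyzing the unsmoothed controller.

**Corollary 5.2.** Let $\mathcal X,s,\Gamma$ be as in Assumption 2.2, with $J^0$ in place of $J^\eta$. Suppose the constraints are $\nu$-regular, with $\nu\ge1$. Then, under any distribution on $\mathcal X$, kernel regression learns each coordinate of $\pi_{\rm mpc}$ to mean error $2\epsilon$ from $\exp(\mathrm{poly}(\nu\Gamma/(s\epsilon)))$ examples, for every $\epsilon\in(0,1/2]$.

*Proof.* Set $\theta=s\epsilon^2/(6\Gamma)$ and $\eta=\theta\epsilon^2/(4\nu\Gamma)$. For $x\in\mathcal X_{s/2}$, take the optimal unsmoothed plan at $(1+\theta)x$ and divide it by $1+\theta$. This gives a plan at $x$ with $\phi\ge\theta w/2$ and cost at most $J^0((1+\theta)x)\le\Gamma$.

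Convexity of $J^0$ on the segment from $x$ to $(1+s/3)x$ gives $J^0((1+\theta)x)\le J^0(x)+3\theta\Gamma/s$. By (2.1),
$$J^\eta(x)\le J^0(x)+3\theta\Gamma/s+2\eta\nu\Gamma/\theta=J^0(x)+\epsilon^2 .$$
So Assumption 2.2 holds with parameters $2\Gamma$ and $s/2$.

The optimal barrier plan is feasible and has cost $V\le J^\eta(x)$. Since $\nabla_u^2V\succeq2I$, it lies within $\epsilon$ of the optimal unsmoothed plan. Now apply Theorem 5.1 with labels from $\pi_{\rm mpc}$. ∎

### 5.2 Tracking the Expert in Closed Loop

We use the data model of [1, 3]. A **demonstration** starts at $x_0\sim\mathcal D$ and records the expert's states $x_t^\star$, inputs $u_t^\star$, and policy Jacobians for $0\le t<K$.

**Assumption 5.3.** There are $\gamma\ge1$ and $\bar\Delta>0$ such that the following hold for every $x_0$ in the support of $\mathcal D$. The expert trajectory stays in $\mathcal X$. If perturbations $\Delta_t$ with $\|\Delta_t\|\le\bar\Delta$ are added to the expert's feedback, the resulting trajectory is well defined and satisfies
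$$\|x_t-x_t^\star\|\le\gamma\max_{k<t}\|\Delta_k\| .$$

The guarantee used in [1] needs a bound on the learner's Hessian, and the bound implied by our kernel norm is too large for that purpose. Instead, we augment the data by linear extrapolation, as in [17], but in *complex* directions. For a holomorphic function, a small average error on a complex ball forces a small error at every point near its center.

**Theorem 5.4.** Suppose Assumptions 2.2 and 5.3 hold for $\pi^\eta$. Let $\delta\in(0,1)$ and $0<\epsilon\le\min\{1/2,\bar\Delta\}$. There is an offline algorithm that uses
$$\Big(\frac{d_xd_uK\gamma}{\epsilon\delta}\Big)^{\mathrm{poly}(\chi)}$$
demonstrations and arithmetic operations and returns a deterministic policy $\hat\pi$. With probability at least $1-\delta$ over training and a fresh $x_0\sim\mathcal D$, its rollout satisfies
$$\|\hat x_t-x_t^\star\|\le\epsilon\quad(t\le K),\qquad\|\hat u_t-u_t^\star\|\le\epsilon\quad(t<K).$$

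*Proof.* Fix a coordinate $g$ of $\pi^\eta$ and a point $x\in\mathcal X$. Apply Lemma 4.3 with $\mathcal I=[m]$ and $a=v(x)_{[m]}$. Part (b) gives $\hat v_a(x)=v(x)$. By (a) and (c), $g$ extends holomorphically to the complex ball of radius $\rho_1=\rho/\kappa^3\le s/2$ about $x$, and $|g|\le2\Lambda$ there. Cauchy's estimates give
$$|g(x+\zeta)-g(x)-\nabla g(x)^\top\zeta|\le C_0\|\zeta\|^2\qquad(\|\zeta\|\le\rho_1/2),\tag{5.1}$$
where $C_0=4\Lambda/\rho_1^2$.

For $r\le1/2$, let $f$ be given by Theorem 4.5 at accuracy $r^2$. On this complex ball, $|f-g|\le r^{2-C_1}$ for some $C_1=\mathrm{poly}(\chi)\ge1$ that does not depend on $r$. At its real points, $|f-g|\le r^2$. We choose
$$r=\min\Big\{\frac{\epsilon}{\kappa^3},\ \Big(\frac{\rho_1}{3C_1}\Big)^2,\ \frac{\delta}{12\gamma Kd_xd_u(C_0+4)}\Big\}.$$

Let $\zeta=\zeta_1+i\zeta_2$ with $\|\zeta\|\le r$ and $\zeta_2\ne0$. Consider $\tau\mapsto(f-g)(x+\zeta_1+\tau\zeta_2/\|\zeta_2\|)$ on the upper half-disc of radius $\rho_1/2$. Seen from $i\|\zeta_2\|$, the circular arc has harmonic measure $\frac4\pi\arctan(2\|\zeta_2\|/\rho_1)\le3r/\rho_1$. The two-constants theorem and the inequality $r\log(1/r)\le\sqrt r$ yield
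$$|(f-g)(x+\zeta)|\le r^2\,r^{-3C_1r/\rho_1}\le3r^2.\tag{5.2}$$
This also holds when $\zeta_2=0$.

The algorithm draws, for each demonstration, a uniform time $t<K$ and a uniform $\zeta$ in the complex ball of radius $r$. For each coordinate $g$, it forms the example
$$\big(x_t^\star+\zeta,\ \ g(x_t^\star)+\nabla g(x_t^\star)^\top\zeta\big).$$
By (5.1) and (5.2), $f$ has loss at most $(C_0+3)r^2$ on every example. Fact 3.1 with $N=r^{-\mathrm{poly}(\chi)}$ therefore returns $\hat g$ with expected loss at most $(C_0+4)r^2$. These functions are the coordinates of $\hat\pi$.

Along a fresh expert trajectory, define the holomorphic functions
$$e_{t,g}(\zeta)=\hat g(x_t^\star+\zeta)-g(x_t^\star)-\nabla g(x_t^\star)^\top\zeta .$$
By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{t,g}\mathbb E_\zeta|e_{t,g}(\zeta)|\le Kd_u(C_0+4)r^2/\delta .$$

If $\|\zeta_0\|\le r/(4d_x)$, the complex ball of radius $r(1-1/(4d_x))$ about $\zeta_0$ lies in the sampling ball and has at least half its volume. The mean value property gives $|e_{t,g}(\zeta_0)|\le2\,\mathbb E_\zeta|e_{t,g}|$. Combining this with (5.1), for every $t<K$ and every real $x$ with $\|x-x_t^\star\|\le r/(4d_x)$,
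$$\|\hat\pi(x)-\pi^\eta(x)\|\le\frac{3Kd_u(C_0+4)r^2}{\delta}\le\frac{r}{4d_x\gamma}.$$

View $\hat\pi(\hat x_t)-\pi^\eta(\hat x_t)$ as an input perturbation. Assumption 5.3 and induction on $t$ give $\|\hat x_t-x_t^\star\|\le r/(4d_x)$ for $t\le K$. The input bound follows because $\pi^\eta$ is $\kappa^3$-Lipschitz on $\mathcal X_{s/2}$. ∎

By Lemma 4.1, the expert leaves each constraint a residual of at least $w_i/\Lambda$. Suppose the state and input constraint sets contain balls of radius $r_0$ about the origin. Then, on the event of Theorem 5.4, taking $\epsilon\le r_0/\Lambda$ makes the learned rollout satisfy the constraints exactly.

## 6 Lower Bounds

Both lower bounds use one family of systems. The input is $u=(y,z)$, where $y$ is a scalar and $z=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^k$. One coordinate $\beta_*$ of $\beta$ is distinguished. The only constraint is $z\in Z$, where $Z$ is a polyhedron with the origin in its interior.

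The state is $x=(p,p',p'',u',y'')$, with $u'=(y',\alpha',\beta')$ and $p,p',p''\in\mathbb R^n$. The dynamics are a delay line:
$$x^+=(0,\ p,\ p',\ u,\ y').$$
We take $T=2$, $R_0=R_1=I$, $Q_1=I$, and
$$x^\top Q_2x=\|x\|^2+\|Dp''-\alpha'\|^2+(y''-\beta'_*)^2,$$
where $D$ is a diagonal $0/1$ matrix. Up to terms independent of the plan, the cost is
$$2\|u_0\|^2+2\|u_1\|^2+y_0^2+\|Dp-\alpha_1\|^2+(y_0-\beta_{1,*})^2 .$$
With or without the barrier, the first input is therefore $(\beta_*/4,\,0)$. Here $z=(\alpha,\beta)$ minimizes
$$q(z)=2\|z\|^2+\|\alpha\|^2+\tfrac34\beta_*^2-2(Dp)^\top\alpha\tag{6.1}$$
over $Z$, with the barrier added in the smoothed case.

The policy depends only on $p$ and vanishes at $p=0$. After one step $p=0$, whatever input is applied. So the planned vector $z$ is never executed, and the stability bound in Assumption 5.3 holds with $\gamma=2$ and any $\bar\Delta$.

Since $V(x,0)\le3\|x\|^2$, Assumption 2.2 holds with $\mathcal X$ the unit ball, $s=1$, and $\Gamma=12$. This is true for every $Z$, every $D$, and every $\eta\in(0,1]$, and the same cost bound holds for $J^0$. We use initial states $(p,0,0,0,0)$ with $\|p\|\le1/2$. For these, $3y_0^2\le V(x,0)\le3/4$, so the trajectories stay in the unit ball.

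Theorems 5.1 and 5.4 thus apply to the whole family, with $\chi=24/\eta$.

### 6.1 Hardness Without Smoothing

**Fact 6.1 ([18]).** If polynomial-size Boolean formulas are PAC learnable in polynomial time, using any hypotheses that can be evaluated in polynomial time, then Blum integers can be factored in randomized polynomial time.

**Theorem 6.2.** Assume Blum integers cannot be factored in randomized polynomial time. For the family above, with $A,B,Q_t,R_t$ known and $Z$ unknown, the following hold for learners whose policies can be evaluated in polynomial time.

(a) No algorithm achieves the tracking guarantee of Theorem 5.4 for $\pi_{\rm mpc}$, or learns it to mean error $\epsilon$, in time polynomial in $d_x,d_u,m,K,1/\epsilon,1/\delta$. This holds even with Jacobian labels.

(b) No algorithm achieves the guarantee of Theorem 5.1 for $\pi^\eta$, with inexact labels allowed, in time polynomial in $d_x,d_u,m,1/\epsilon,1/\eta$.

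*Proof.* Let $F$ be a formula on $n$ variables with $k\ge1$ binary NAND gates. Every Boolean formula has such a form of polynomial size. Let $\mathcal P\subseteq[0,1]^{n+k}$ be its usual linear relaxation. It has one coordinate per variable and per gate, and a gate $g$ with inputs $i,j$ imposes
$$t_g\ge1-t_i,\qquad t_g\ge1-t_j,\qquad t_g\le2-t_i-t_j .$$
The point $\frac35\mathbf 1$ satisfies every constraint with slack at least $1/5$.

For $a\in\{0,1\}^n$, let $t^a\in\mathcal P$ list the true values of the variables and gates. For $t\in\mathcal P$, the gate constraints imply
$$|t_g-t_g^a|\le|t_i-t_i^a|+|t_j-t_j^a| .$$
Put $e=\sum_{i\le n}|t_i-a_i|$. The formula has $k+1$ leaves, so each gate has error at most $(k+1)e$. Hence $\|t-t^a\|_1\le3k^2e$.

Take $D=I$, $\lambda=1/(36k^2n)$, and $Z=\lambda(\mathcal P-\frac35\mathbf 1)$, with $\beta_*$ corresponding to the output gate. Encode $a$ as $p=(2a-\mathbf 1)/(2n)$. Let $z$ and $z^a$ be the images of $t$ and $t^a$ in $Z$. At $z^a$, every entry of the gradient of the quadratic part of (6.1) has magnitude at most $6\lambda$. By convexity,
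$$q(z)-q(z^a)\ge\lambda e\,(1/n-18k^2\lambda)=\lambda e/(2n).$$
Thus $z^a$ is the minimizer, and it remains so under small changes of $p$.

The first input is therefore $\big(\lambda(F(a)-\frac35)/4,\ 0\big)$, and its Jacobian is zero. Near $p=0$, the unconstrained minimizer of (6.1) lies in $Z$ and has $\beta=0$. So all later inputs and Jacobians vanish.

An entire demonstration can thus be computed from the labeled example $(a,F(a))$. Predicting the first input, or the state $x_1$, to within $\lambda/10$ determines $F(a)$. By Markov's inequality, mean error $\lambda\delta/10$ does so with probability at least $1-\delta$. An algorithm as in (a) would therefore PAC learn formulas, contradicting Fact 6.1.

For (b), the constraints above are $\nu$-regular with $\nu$ polynomial in $n$ and $k$. The proof of Corollary 5.2 gives an $\eta$, inverse polynomial in $n,k,1/\epsilon$, with $\|\pi^\eta-\pi_{\rm mpc}\|\le\epsilon$ on $\mathcal X$. An algorithm as in (b), given labels from $\pi_{\rm mpc}$, would contradict (a). ∎

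### 6.2 Dependence on the Barrier Weight

The next bound needs no computational assumption.

**Theorem 6.3.** Let $\eta\le10^{-4}$ and $h=\lfloor1/(100\sqrt\eta)\rfloor$. Consider any learner that receives at most $2^{h-1}$ demonstrations of $\pi^\eta$, with exact inputs and Jacobians, and does not know the cost. There are a member of the family above, of dimension $O(2^h)$, and an initial distribution for which its expected error in the first input coordinate at $x_0$ exceeds $10^{-4}$.

*Proof.* Take a complete binary tree of depth $h$ with $n=2^h$ leaves. Give each node $o$ a variable $t_o$, and give each leaf $j$ a further variable $a_j$. Impose
$$\pm a_j-t_j\le1\ \text{ at leaves},\qquad t_{\rm left}+t_{\rm right}-t_o\le1\ \text{ at internal nodes},\qquad-t_o\le1\ \text{ at all nodes}.$$
These inequalities imply $t_{\rm root}\ge a_j-1-2h$ for every leaf $j$. Define $Z$ by the change of units
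$$\alpha_j=\frac{a_j}{100h},\qquad\beta_*=\frac{t_{\rm root}}{1000h},\qquad\beta_o=\frac{t_o}{1000h^2}\quad(o\ne\text{root}).$$

Let $p=e_j/2$, where $e_j$ is the $j$th coordinate vector. If $D_{jj}=0$, the first input is zero. Suppose $D_{jj}=1$.

Consider the point with $a_j=16h$, with $t_o=16h$ along the path from $j$ to the root, and with all other variables zero. The left sides of all constraints are nonpositive there, and their magnitudes sum to $32h+16h(h+1)\le64h^2$. Since $\psi(t)\le|t|$ for $t\le0$, the barrier cost is at most $0.0064$. In (6.1), the terms in $\alpha$ contribute $-0.0832$, and those in $\beta$ contribute less than $0.0013$. The optimal value is therefore below $-0.075$.

Any point with $\alpha_j\le0.06$ has objective at least $3\alpha_j^2-\alpha_j\ge-0.0492$. So the minimizer has $a_j>6h$ and $t_{\rm root}\ge3h$. Its first input coordinate $\beta_*/4$ is at least $7.5\cdot10^{-4}$.

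The problem is invariant under flipping the signs of $p_i$ and $\alpha_i$ together. Hence the policy is even in each $p_i$, and its derivative in $p_i$ vanishes when $p_i=0$. It follows that the demonstration from $p=e_j/2$, including its Jacobians, depends on $D$ only through $D_{jj}$.

Draw the diagonal of $D$ uniformly from $\{0,1\}^n$, and let the initial distribution choose $j$ uniformly. After at most $n/2$ demonstrations, a fresh index is unseen with probability at least $1/2$. Its bit is then independent of the data. The expected error is at least $\frac12\cdot\frac12\cdot7.5\cdot10^{-4}>10^{-4}$, so some fixed $D$ has at least this error. ∎

At sufficiently small constant accuracy, the best dimension-free sample bound therefore lies between $2^{\Omega(\sqrt\chi)}$ and $2^{\mathrm{poly}(\chi)}$. We leave the exact power of $\chi$ open.

## Appendix A: Proof of Lemma 4.3

### A.1 The Affine Model

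Let $D_a$ be the diagonal Jacobian of $\sigma_{\mathcal I}$ at $a$. Let $W_a$ be the inverse of $\Pi D_a\Pi$ on $\mathcal S$, extended by zero on $\mathcal S^\perp$. By (4.1), $\|W_a\|\le\kappa$. Define
$$\hat v_a(x)=Lx-W_a\big[\sigma_{\mathcal I}(a)+D_a(Lx-a)\big].$$
This point lies in $Lx+\mathcal S$ and solves the linearized optimality condition
$$\Pi\big[\sigma_{\mathcal I}(a)+D_a(\hat v_a(x)-a)\big]=0.\tag{A.1}$$
Its constant term has norm at most $16\kappa^2\Lambda$, and its linear part has norm at most $2\kappa^2\Lambda$. Hence both $\hat v_a$ and $\hat v_a-a$ have $\mathcal A$-norm at most $\kappa^3$.

For $y=v^{\mathcal I}(x)$, write $\sigma_{\mathcal I}(y)=\sigma_{\mathcal I}(a)+D_a(y-a)+r$. The remainder $r$ is supported on $\mathcal I$, and $|r_i|\le\kappa(y_i-a_i)^2/2$. Subtracting (A.1) from $\Pi\sigma_{\mathcal I}(y)=0$ gives $y-\hat v_a(x)=-W_ar$. This proves (b).

### A.2 The Higher-Order Terms

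Set $e_1=(\hat v_a-a)_{\mathcal I}$. For $k\ge2$, define recursively
$$r_k=\sum_{j=2}^k\mathrm{Diag}(\mathbf 1-a)^{-(j+1)}\sum_{k_1+\dots+k_j=k}e_{k_1}\circ\dots\circ e_{k_j},\qquad Y_k=-W_ar_k,\qquad e_k=(Y_k)_{\mathcal I},$$
where all $k_l\ge1$. Define scalar majorants by $\mu_1=1$ and
$$\mu_k=\kappa\sum_{j=2}^k(2\Lambda)^{j+1}\sum_{k_1+\dots+k_j=k}\mu_{k_1}\cdots\mu_{k_j}.$$

Put $t=1/(4\kappa^2)$ and $S_k=\sum_{l\le k}\mu_lt^l$. We have $S_1=t$. If $S_{k-1}\le2t$, then
$$S_k\le t+\kappa\sum_{j\ge2}(2\Lambda)^{j+1}(2t)^j\le t+4\kappa^2t^2=2t .$$
Thus $S_k\le2t$ for all $k$, and $\mu_k\le(4\kappa^2)^k$.

Lemma 3.2 and induction give
$$\|Y_k\|_{\mathcal A}\le\mu_k\|e_1\|_{\mathcal A}^k\le(4\kappa^5)^k,$$
which completes (a).

For complex vectors and $j\ge2$, we have $\|y_1\circ\dots\circ y_j\|\le\prod_l\|y_l\|_4$ and $\|y\|_4\le\|y\|$. The same induction therefore gives
$$\|e_k(z)\|_4\le\|Y_k(z)\|\le\mu_k\|e_1(z)\|_4^k\qquad(k\ge2).$$
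If $\|e_1(z)\|_4\le2\rho=t/2$, the right side is at most $2^{-k}$.

Suppose $z$ is also real, and let $y=\hat v_a(z)+\sum_{k\ge2}Y_k(z)$. Then $y\in Lz+\mathcal S$ and $y_{\mathcal I}=a+\sum_{k\ge1}e_k(z)$. Moreover, $\sum_k\|e_k(z)\|_4\le2t<1/(2\Lambda)$. Hence $y_i<1$ for $i\in\mathcal I$, and the expansion
$$\psi'(a_i+e)=\psi'(a_i)+\sum_{j\ge1}\frac{e^j}{(1-a_i)^{j+1}}$$
converges absolutely when the $i$th coordinate of $\sum_ke_k(z)$ is substituted for $e$. Collecting terms gives
$$\nabla\Psi_{\mathcal I}(y)=\sigma_{\mathcal I}(a)+D_a(y-a)+\sum_{k\ge2}r_k(z).$$
By (A.1) and the identity $\Pi D_aY_k=-\Pi r_k$, this gradient is orthogonal to $\mathcal S$. Strict convexity gives $y=v^{\mathcal I}(z)$, which proves (c). ∎
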